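# Bayesian Interpolation with Shaped MLPs on Spheres: Effective Depth Beyond $LP/N$

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question about large Bayesian neural networks is how much data it takes before they stop behaving like kernel methods. For shaped MLPs of depth $L$ and width $N$, trained on $P$ well-conditioned inputs, Hanin and Jiang answer it with the effective depth $LP/N$. Their analysis needs fewer samples than input dimensions, and we determine what happens without this restriction. We work in the Neural Covariance SDE limit, with normalized inputs and a smooth activation of fixed total strength satisfying $\phi''(0)\neq0$.

Take separated or i.i.d. (bounded density) inputs on the sphere $S^d$, zero temperature, and labels drawn from the infinite-width Gaussian process with a misspecified amplitude. We prove that the log-evidence gained per sample over the kernel method has exact order $LP^{1+2/d}/N$, whenever this number is below a small constant and much larger than $1/P$. The gain can thus stay bounded away from zero while $LP/N\to0$. The circle is the worst case: as $L/N\to0$, the prior on $P$ outputs approaches its Gaussian limit in total variation, uniformly over datasets and input dimensions, if and only if $LP^3/N\to0$.

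## 1 Introduction

At infinite width, Bayesian inference with a Multi-layer Perceptron (MLP) is a kernel method. At finite width, the corrections grow with both depth and sample size. For deep linear networks they are governed by the single number $LP/N$ [HZ23]. The same effective depth appears for shaped non-linear networks, in the physics calculation of Hanin and Zlokapa [HZ24] and in the rigorous first-order analysis of Hanin and Jiang [HJ26].

Both non-linear results assume that $P$ is smaller than the input dimension $N_0$. The large-$P$ conclusions of [HJ26] also need a well-conditioned input Gram matrix. The first assumption is natural for a linear network, which cannot interpolate more than $N_0$ generic labels, but a non-linear network can. Its removal is left open in [HZ24], and [HJ26] note that their large-$P$ conclusions may change on other data. Does small $LP/N$ still force the kernel regime when $P>N_0$? If it does not, what takes its place? Is any width polynomial in $P$ enough for all datasets, however ill-conditioned?

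We answer these questions in the SDE limit of [HJ26], for normalized inputs and smooth activations with $\phi''(0)\ne0$. Our main contribution is a lower bound: for noiseless, well-spread data on $S^d$, the effective depth exceeds $LP/N$ by a factor of order $P^{2/d}$. We match it with a non-perturbative upper bound valid on every dataset, in which the loss never exceeds order $P^2$. Section 2 outlines the method and Section 4 summarizes the results. Complete proofs are in the appendices.

### 1.1 Preliminaries and setup

**Model.** The network has i.i.d. $\mathcal N(0,1)$ weights and forward pass
$$z_1=N_0^{-1/2}W_0x,\qquad z_{\ell+1}=\sqrt{c_s/N}\,W_\ell\,\phi_s(z_\ell),\qquad f(x)=\sqrt{c_s/N}\,W_{\rm out}\,\phi_s(z_L).$$
Here $\phi_s(z)=s\phi(z/s)$ and $c_s^{-1}=\mathbb E_{z\sim\mathcal N(0,1)}\phi_s(z)^2$. As in [HJ26], $\phi\in C^4$ has a polynomially bounded fourth derivative, $\phi(0)=0$, $\phi'(0)=1$ and $\frac34\phi''(0)^2+\phi'''(0)\le0$.

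We also require $\phi''(0)\neq0$. A normalized softplus centered at any point $\ge\log\frac74$ is an example. The total strength $\gamma=L/s^2>0$ is fixed. The vectors $u_i=x_i/\sqrt{N_0}$, $i\le P$, are always distinct and of unit length.

**The Neural Covariance SDE.** Send $N,L\to\infty$ with $P$ and $\varepsilon^2=L/N$ fixed. In the time $t=\ell/L\in[0,1]$, the Gram matrix of the hidden features follows [LNR22, Theorem 3.9; HJ26]
$$d\Phi_t=b(\Phi_t)\,dt+\varepsilon\,\Phi_t^{1/2}dB_t\,\Phi_t^{1/2},\qquad (\Phi_0)_{ij}=\langle u_i,u_j\rangle, \tag{1}$$
$$b_{ij}(\Phi)=a\big(\Phi_{ii}\Phi_{jj}+2\Phi_{ij}^2-3\Phi_{ij}\big)+a'\,\Phi_{ij}\big(\Phi_{ii}+\Phi_{jj}-2\big).$$
Here $a=\gamma\phi''(0)^2/4>0$, $a'=\gamma\phi'''(0)/2$, and $B=(\widetilde B+\widetilde B^\top)/\sqrt2$ for a matrix $\widetilde B$ of independent Brownian motions. Given $\Phi_1$, the output vector $f\in\mathbb R^P$ has law $\mathcal N(0,\Phi_1)$.

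Following [HJ26], we take this limit first and then let $P$ grow. Our statements hold for every continuous positive semidefinite solution of (1), so uniqueness for singular $\Phi_0$ plays no role.

**Notation.** We write $\circ$ for the entrywise product, $F[A]$ for a function applied entrywise, $J$ for the all-ones matrix, and $\|\cdot\|$ for the operator norm. For symmetric matrices, $E=O(A)$ means $-CA\preceq E\preceq CA$. We often use the Schur product theorem: $0\preceq A\preceq A'$ and $0\preceq B\preceq B'$ imply $0\preceq A\circ B\preceq A'\circ B'$.

Constants $c,C>0$ depend on $(a,a')$, uniformly on compact subsets of $(0,\infty)\times\mathbb R$. They may also depend on $\nu$, $d$ and the constants of Definition 1 in statements that mention these.

**The infinite-width kernel.** When $\varepsilon=0$, the diagonal of $\Phi_t$ stays equal to one and each entry solves $\dot x=g(x):=a(1-x)(1-2x)$. The flow of this equation is
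$$F_t(x)=\frac{r_t}2+\frac{p_t\,x}{1-r_tx},\qquad r_t=\frac{2(1-e^{-at})}{2-e^{-at}},\qquad p_t=(1-r_t)\Big(1-\frac{r_t}2\Big). \tag{2}$$
Put $r=r_1\in(0,1)$ and $K=F_1[\Phi_0]$. All Taylor coefficients of $F_1$ are positive, so $K\succ0$ even when $P>N_0$.

**Bayesian evidence.** Let $\beta\in[1,\infty]$ be the inverse temperature and $\Sigma=K+\beta^{-1}I$. Write $\mathcal N(Y;A)$ for the centered Gaussian density with covariance $A$, taken to be zero if $A$ is singular. Under squared loss, the log-evidence of the network minus that of the kernel method is
$$\Gamma(Y)=\log\frac{\mathbb E\,\mathcal N(Y;\Phi_1+\beta^{-1}I)}{\mathcal N(Y;\Sigma)}. \tag{3}$$
We use labels $Y\sim\mathcal N(0,\nu\Sigma)$ with $\nu>0$ fixed. For a linear network at zero temperature and large $P$, [HJ26, Takeaway 1.1] gives $\Gamma/P\approx\frac14(\nu-1)^2LP/N$ to first order. We therefore measure effective depth by the order of $\Gamma/P$ when $\nu\neq1$.

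## 2 Main idea: finishing the network at infinite width

The smallest eigenvalue of $K$ can be arbitrarily small, so entrywise bounds on $\Phi_1-K$ say nothing about (3). We need to compare the two matrices in the order $\preceq$. To do so, run the noisy network up to depth $t$ and complete it with infinitely wide layers:
$$K_t=F_{1-t}[\Phi_t],\qquad K_0=K,\qquad K_1=\Phi_1 .$$
Since $F_t$ is a Möbius map, $F_t'$ is a quadratic polynomial in $F_t$, and $F_t''$ is a cubic one. The coefficients in Itô's formula for $K_t$ are thus controlled by entrywise powers of $K_t$ itself. The dataset enters the resulting estimates only through a number $n$ satisfying
$$\Sigma\circ\Sigma\preceq n\,\Sigma. \tag{4}$$
Comparing diagonals shows $n\ge1$. One can think of $n$ as the largest polynomial degree that the data resolve.

**Theorem 1 (Upper bound on every dataset).** *Fix $\nu>0$. There are $\lambda_0,c,C>0$ such that the following holds for all $P$, $N_0$ and $\beta\in[1,\infty]$. Suppose that $n$ satisfies (4) and*
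$$\lambda:=\frac{LP}{N}\,n^2\le\lambda_0 .$$
*With probability at least $1-2e^{-cP}$ over $Y\sim\mathcal N(0,\nu\Sigma)$, we have $|\Gamma(Y)|\le C(1+\lambda P)$, and the posterior gives mass at least $1-Ce^{-P}$ to the event*
$$(1-C\sqrt\lambda)\,\Sigma\preceq\Phi_1+\beta^{-1}I\preceq(1+C\sqrt\lambda)\,\Sigma .$$
*One may always take $n=C\min\{P,\log(4\beta P)\}$. If $\Phi_0$ is invertible, one may also take $n=C\|\Phi_0\|\|\Phi_0^{-1}\|$.*

The factor $n^2$ has a simple source. In a linear network, finite-width noise changes the *amplitude* of the prior by a relative amount $\varepsilon$, which gives effective depth $P\varepsilon^2$. Here it also changes the *smoothness*. The degree-$k$ term of $K$ has weight of order $r^k$, and the noise moves $r$ by about $\varepsilon$. The weight at degree $n$ then changes by a relative amount $n\varepsilon$. Interpolating $P$ points of $S^d$ requires degree of order $P^{1/d}$, which suggests effective depth $P(P^{1/d}\varepsilon)^2$. We prove this by adding to (1) a drift proportional to $\Phi_0-J$. This drift has rank at most $d+2$, so it costs little relative entropy.

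**Assumptions and scope.** Our lower bounds are at zero temperature and concern the following inputs.

**Definition 1.** Fix $d\ge1$. A sequence of input sets in $S^d$, with $P\to\infty$, is *regular* if one of the following holds:

- **(R1)** $d=1$, and the inputs are arbitrary distinct points.
- **(R2)** Pairwise distances are at least $c_0P^{-1/d}$, for a fixed $c_0>0$.
- **(R3)** The inputs are i.i.d. from a fixed bounded density.

We do not treat ReLU, unnormalized inputs, or a simultaneous limit in $N,L,P$. The case $\phi''(0)=0$ is excluded because then $K=\Phi_0$, which is singular once $P>N_0$.

## 3 Relation to earlier work

**Bayesian inference at large depth.** The closest works are [HZ24] and [HJ26], and our setting is that of the latter. For a cubic activation and severely ill-conditioned full-rank data, [HZ24] already find, at a physics level of rigor, that $P$ must be replaced by the trace of an inverse Gram matrix. That quantity is unbounded at fixed $P$. Their activation has $\phi''(0)=0$, and Theorem 1 shows that no unbounded dependence of this kind occurs when $\phi''(0)\ne0$. At fixed depth with $P\propto N$, kernel renormalization theories [LS21, Bag+26] describe the posterior through a few order parameters.

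**Gaussian approximation.** Quantitative central limit theorems for networks are proved in [Fav+23, Tre23, Cel26]. Their constants depend on the input set, often through the smallest eigenvalue of a kernel matrix, so they do not identify a threshold in $P$ that is uniform over datasets.

**Analytic kernels and tools.** Noiseless observations of an analytic Gaussian process carry unusually much information about its lengthscale. See [XS17], and [QBL26, PK26] for recent work on such estimation problems. Our lower bound exploits the same sensitivity.

Formula (2) is the classical generating function of a birth-death process; compositional kernels are related to branching processes in [LT22]. The interpolation $K_t$ is the Alekseev–Gröbner device [Hud+24]. The bound $n\le CP$ is a multivariate relative of Bernstein inequalities for rational functions [Zar12]. We prove it by a standard triangularization argument for matrix powers, cf. [PY80]. Bounding a partition function from below by a change of drift is the easy half of the variational formula of [BD98].

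## 4 Overview of takeaways

All statements below use the assumptions of Section 1.1. Those about evidence use labels $Y\sim\mathcal N(0,\nu\Sigma)$.

### 4.1 Where $LP/N$ suffices

- `Takeaway 1`: **Well-conditioned or noisy data.** Under the conditioning assumption of [HJ26], we have $n=O(1)$, so $|\Gamma|/P=O(LP/N+1/P)$ for small $LP/N$, without truncating an expansion. At fixed $\beta\in[1,\infty)$, the condition $LP(\log P)^2/N\to0$ gives $\Gamma/P\to0$ in probability as $P\to\infty$, on every sequence of datasets.

Both claims follow from Theorem 1. We do not claim that the positive-temperature condition is necessary.

### 4.2 Interpolation in fixed dimension

- `Takeaway 2`: **The effective depth on $S^d$ is $LP^{1+2/d}/N$.** For regular inputs, $\beta=\infty$ and $\nu\ne1$, with probability tending to one,
$$\frac{\Gamma(Y)}P\asymp\frac{LP^{1+2/d}}N,$$
provided the right side is below a small constant and much larger than $1/P$.

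This is Theorem 2 in Appendix B. For example, take $L/N=\delta P^{-1-2/d}$ with $\delta$ small and fixed. Then $LP/N\to0$, yet the evidence of the network exceeds that of its kernel limit by a factor $e^{\Theta(P)}$. Predictive densities are ratios of evidences, so $\Gamma/P$ is also the average improvement in log-loss when the labels are predicted one at a time.

### 4.3 The worst dataset

- `Takeaway 3`: **The uniform threshold is $LP^3/N$.** As $L/N\to0$, the total variation distance between the law of $f$ and $\mathcal N(0,K)$ vanishes uniformly over all sets of $P$ normalized inputs, in all dimensions, if and only if $LP^3/N\to0$. Any $P$ distinct points of a great circle witness the necessity.

This is Theorem 3 in Appendix C.

## A Controlling the prior: relative concentration

We first record what we need about the data. The proof is deferred to Appendix D.

**Lemma 1 (Degree resolved by the data).**

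1. *Inequality (4) holds with $n=CP$ and with $n=C\log(4P/\lambda_{\min}(\Sigma))$. If $\Phi_0\succ0$, it also holds with $n=C\|\Phi_0\|\|\Phi_0^{-1}\|$.*
2. *For regular inputs, $K\circ K\preceq CP^{1/d}K$. In case (R3), this holds on an event that does not depend on $a$ and has probability tending to one.*
3. *For any $P$ distinct points of $S^d$ with $P$ large, $\operatorname{Tr}\big(K^{-1}(K\circ K)\big)\ge cP^{1+1/d}$.*

For later use, we allow an extra drift $h_t(\Phi_0-J)\,dt$ in (1), where $h_t$ is progressively measurable and $|h_t|\le\bar h$. The prior corresponds to $\bar h=0$. Write $\widehat A=\Sigma^{-1/2}A\Sigma^{-1/2}$ and define
$$\Delta_t=\widehat{K_t}-\widehat K,\qquad D_t=\operatorname{diag}(\Phi_t)-I,\qquad M_t=\Sigma^{1/2}D_t\Sigma^{-1/2}.$$

Fix $0<\eta\le(1-r)/2$. Let $\zeta$ be the first time at which $\|\Delta_t\|$ or $\|M_t\|$ reaches $\eta$, and let $\mathcal A$ be the event that this does not happen on $[0,1]$. The entries of $D_t$ are the eigenvalues of $M_t$. Hence $r|(\Phi_t)_{ij}|\le r(1+\eta)<1$ up to time $\zeta$, and $K_t$ is given by a convergent power series.

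These three processes, and all time integrals below, are stopped at $\zeta$. We write $\Delta=\Delta_1$ and set
$$G_t=F_{1-t}'[\Phi_t],\qquad S_t=\Sigma^{-1/2}\big(G_t\circ(\Phi_0-J)\big)\Sigma^{-1/2},\qquad \Delta_t^0=\Delta_t-\int_0^th_sS_s\,ds .$$

**Proposition 1.** *Assume (4) and $\lambda=\varepsilon^2n^2P\le1$. The following hold with constants independent of $\eta$.*

1. *$\|S_t\|\le Cn$ for $t\le\zeta$. For every unit vector $e$ and $q\ge2$,*
$$\big\|\sup_t|e^\top\Delta^0_te|\big\|_{L^q}\le C\sqrt q\,\varepsilon n .$$
2. *For $x\ge0$,*
$$\mathbb P\Big(\sup_t\max\{\|\Delta^0_t\|,\|M_t\|\}>C\varepsilon n(\sqrt P+x)\Big)\le e^{-x^2}.$$
*If $\lambda\le c\eta^2$ and $\bar hn\le c\eta$, then $\mathbb P(\mathcal A^c)\le e^{-c\eta^2P/\lambda}$.*
3. *If $\beta=\infty$, then $\mathbb E\|\Delta_1^0\|_F^2\le C\varepsilon^2(nP^2+n^2P)$.*

*Proof.* **Step 1: bounds before stopping.** Fix $t\le\zeta$ and abbreviate $\Phi=\Phi_t$, $\rho=r_{1-t}$, $p=p_{1-t}$. Then $p\ge c$ and $\rho\ge c(1-t)$. Put
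$$H=\sum_{k\ge1}\rho^{k-1}\Phi^{\circ k},\qquad V=J+\rho H,\qquad G'=F''_{1-t}[\Phi].$$
By (2),
$$K_t=\tfrac\rho2J+pH,\qquad G=pV^{\circ2},\qquad G'=2p\rho V^{\circ3},\qquad \Phi\circ V=H. \tag{5}$$
Since $\frac12\Sigma\preceq K_t+\beta^{-1}I\preceq2\Sigma$, we have $\Phi\preceq H\preceq C\Sigma$. Also $J\preceq C\Sigma$, so $V\preceq C\Sigma$. Now (4) and (5) give
$$0\preceq G,\ \Phi\circ G\preceq Cn\Sigma,\qquad 0\preceq G',\ \Phi\circ\Phi\circ G'\preceq Cn^2\Sigma. \tag{6}$$

We also have $\Phi\circ\Sigma\preceq Cn\Sigma$. On the other hand, $\rho\,\Phi\circ H\preceq H$, so
$$\Phi\circ\Sigma\preceq2\,\Phi\circ(K_t+\beta^{-1}I)\preceq C\big(\Phi+\rho^{-1}H+\beta^{-1}I\big)\preceq C\rho^{-1}\Sigma .$$
Together these give
$$\Phi_t\circ\Sigma\preceq C\mu_t\Sigma,\qquad \mu_t:=\min\{n,(1-t)^{-1}\}. \tag{7}$$
Note that $\int_0^t\mu_s^2\,ds\le2\mu_t$ and $\int_0^1\sqrt{\mu_t}\,dt\le2$. At $t=0$, (7) reads $\Phi_0\circ\Sigma\preceq C\Sigma$. With (6), this proves $\|S_t\|\le Cn$.

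**Step 2: the diagonal.** We use a dimension-free moment bound. If a continuous vector martingale $X$ starts at zero and satisfies $d\operatorname{Tr}\langle X\rangle_t\le w(t)\,dt$ with $w$ deterministic, then
$$\big\|\sup_{s\le t}|X_s|\big\|_{L^q}\le C\Big(q\int_0^tw\Big)^{1/2},\qquad q\ge2. \tag{8}$$
This follows from Itô's formula for $|X|^q$ and the inequalities of Hölder and Doob.

The covariations in (1) are $d\langle\Phi_{ij},\Phi_{kl}\rangle=\varepsilon^2(\Phi_{ik}\Phi_{jl}+\Phi_{il}\Phi_{jk})\,dt$. The extra drift has zero diagonal, so
$$dM=(3a+2a')(I+M)M\,dt+d\widetilde M$$
for a martingale $\widetilde M$. Let $v=\Sigma^{-1/2}e$. Applying (7) twice,
$$d\operatorname{Tr}\langle\widetilde Me\rangle_t=2\varepsilon^2\,v^\top(\Phi\circ\Phi\circ\Sigma)v\,dt\le C\varepsilon^2\mu_t^2\,dt .$$
Since $\|I+M\|\le2$, Grönwall's inequality and (8) yield
$$\big\|\sup_{s\le t}|M_se|\big\|_{L^q}\le C\varepsilon\sqrt{q\mu_t}. \tag{9}$$

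**Step 3: Itô's formula for $K_t$.** We have $\partial_tF_t=gF_t'$ and
$$b(\Phi)-g[\Phi]=a(DJ+JD+DJD)+a'(D\Phi+\Phi D).$$
Put $E=aG+a'\,\Phi\circ G$ and $R=\frac12(I+D)G'(I+D)+\frac12\Phi\circ\Phi\circ G'$. Applying Itô's formula entrywise gives
$$d\Delta^0=dX+\big(M^\top\widehat E+\widehat EM+aM^\top\widehat GM+\varepsilon^2\widehat R\big)\,dt, \tag{10}$$
$$dX=\varepsilon\,\Sigma^{-1/2}\big(G\circ(\Phi^{1/2}dB\,\Phi^{1/2})\big)\Sigma^{-1/2}.$$
By (6) and $\|M\|\le1$, we have $\|\widehat E\|,\|\widehat G\|\le Cn$ and $\|\widehat R\|\le Cn^2$. The drift of $e^\top\Delta^0e$ is therefore at most $Cn|Me|+C\varepsilon^2n^2$ in absolute value. By (9) and $\varepsilon n\le1$, the time integral of this bound has $L^q$ norm at most $C\sqrt q\,\varepsilon n$.

For the martingale, put $A=G\circ vv^\top\succeq0$. Then
$$\frac{d\langle e^\top Xe\rangle}{dt}=2\varepsilon^2\operatorname{Tr}(A\Phi A\Phi)\le2\varepsilon^2(\operatorname{Tr}A\Phi)^2=2\varepsilon^2\big(v^\top(\Phi\circ G)v\big)^2\le C\varepsilon^2n^2 .$$
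Now (8) proves part 1.

**Step 4: operator norms.** Take a $\frac14$-net of the unit sphere with at most $9^P$ points. The norms $\|\Delta^0_t\|$ and $\|M_t\|$ are at most twice the maxima of $|e^\top\Delta^0_te|$ and $|M_te|$ over the net. Apply Markov's inequality to part 1 and (9) with $q=3P+x^2$, and take a union bound. This gives the tail bound in part 2.

Next, $\|\Delta_t-\Delta_t^0\|\le C\bar hn\le\eta/2$. By continuity, $\mathcal A^c$ forces $\|\Delta_t^0\|$ or $\|M_t\|$ to reach $\eta/2$. Taking $x=c\eta/(\varepsilon n)$ finishes part 2.

**Step 5: the Frobenius norm.** Let $\beta=\infty$. Summing (9) over a basis gives $\mathbb E\|M_t\|_F^2\le C\varepsilon^2\mu_tP$. Hence the integrated drift in (10) has mean squared Frobenius norm at most $C\varepsilon^2n^2P$.

Let $w_i\in\mathbb R^P$ be the rows of $\Phi^{1/2}$. Put $Q_j=\operatorname{diag}\big((w_i)_j\big)_{i\le P}$ and $\Lambda=\sum_jQ_jK^{-1}Q_j=K^{-1}\circ\Phi$. Since $G\circ(\Phi^{1/2}dB\,\Phi^{1/2})=\sum_{j,l}Q_jGQ_l\,dB_{jl}$,
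$$\sum_{i,j}d\langle X_{ij}\rangle\le2\varepsilon^2\sum_{j,l}\|K^{-1/2}Q_jGQ_lK^{-1/2}\|_F^2\,dt=2\varepsilon^2\operatorname{Tr}(\Lambda G\Lambda G)\,dt .$$
We claim that
$$G\Lambda G\preceq2\,(PG+\Phi\circ G'). \tag{11}$$

Write $F_{1-t}(x)=\sum_kc_kx^k$, with $c_k\ge0$. Then $K_t$ is the Gram matrix of the vectors $\bigoplus_k\sqrt{c_k}\,w_i^{\otimes k}$. Consequently, any vector of the form $y_i=\sum_kc_k\langle w_i^{\otimes k},\chi_k\rangle$ satisfies $y^\top K_t^{-1}y\le\sum_kc_k|\chi_k|^2$.

For $v\in\mathbb R^P$, let $\psi_k=\sum_iv_iw_i^{\otimes k}$. With $\operatorname{Sym}$ the projection onto symmetric tensors,
$$(Q_jGv)_i=\sum_{k\ge0}c_{k+1}\big\langle w_i^{\otimes(k+1)},(k+1)\operatorname{Sym}(e_j\otimes\psi_k)\big\rangle .$$
Since $\psi_k$ is symmetric,
$$(k+1)|\operatorname{Sym}(e_j\otimes\psi_k)|^2=|\psi_k|^2+k|\psi_k(e_j,\cdot)|^2,$$
and the sum of this over $j$ is $(P+k)|\psi_k|^2$. Using $K^{-1}\preceq2K_t^{-1}$, we obtain
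$$v^\top G\Lambda Gv\le2\sum_k(k+1)c_{k+1}(P+k)|\psi_k|^2=2\,v^\top(PG+\Phi\circ G')v,$$
which is (11). Finally, (11) and (6) give
$$\operatorname{Tr}(\Lambda G\Lambda G)\le2\operatorname{Tr}\big(K^{-1}(P\,\Phi\circ G+\Phi\circ\Phi\circ G')\big)\le C(nP^2+n^2P).$$
This proves part 3. ∎

## B The evidence

Put $\xi=\Sigma^{-1/2}Y\sim\mathcal N(0,\nu I)$ and $\mathcal L=\mathcal N(Y;\Phi_1+\beta^{-1}I)/\mathcal N(Y;\Sigma)$, so that $e^\Gamma=\mathbb E\mathcal L$. On $\mathcal A$, we have $\|\Delta\|\le\frac12$ and
$$\log\mathcal L=-\tfrac12\log\det(I+\Delta)+\tfrac12\xi^\top\big(I-(I+\Delta)^{-1}\big)\xi .$$
For $|x|\le\frac12$, we have $x-x^2\le\log(1+x)\le x$ and $x-2x^2\le x/(1+x)\le x$. Thus, with $T=\xi^\top\Delta\xi-\operatorname{Tr}\Delta$,
$$\tfrac12T-|\Delta\xi|^2\le\log\mathcal L\le\tfrac12T+\tfrac12\|\Delta\|_F^2\qquad\text{on }\mathcal A. \tag{12}$$

### B.1 Upper bound

*Proof of Theorem 1.* The admissible values of $n$ come from Lemma 1, since $\lambda_{\min}(\Sigma)\ge\beta^{-1}$. Take $\eta=(1-r)/2$ and $\bar h=0$. We may assume $|\xi|^2\le2\nu P$, which fails with probability at most $e^{-cP}$.

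For fixed $\xi$, Proposition 1(1) gives $\|T\|_{L^q}\le C\sqrt q\,\varepsilon nP=C\sqrt{q\lambda P}$. Hence $\mathbb Ee^{2T}\le Ce^{C\lambda P}$. By Proposition 1(2), $P\|\Delta\|^2$ is stochastically dominated by $C\lambda(P+\mathcal E)$, where $\mathcal E$ is a standard exponential variable. For $\lambda_0$ small, (12) and Cauchy–Schwarz therefore give
$$\mathbb E[\mathcal L^2;\mathcal A]\le\mathbb Ee^{T+P\|\Delta\|^2}\le Ce^{C\lambda P}. \tag{13}$$
Also $\mathbb P(\mathcal A)\ge\frac12$, so Jensen's inequality and (12) give
$$\Gamma\ge\log\mathbb P(\mathcal A)+\mathbb E[\log\mathcal L\mid\mathcal A]\ge-C(1+\lambda P). \tag{14}$$

It remains to bound $\mathbb E[\mathcal L;\mathcal A^c]$. Its average over a *standard* Gaussian $\xi$ is at most $\mathbb P(\mathcal A^c)\le e^{-cP/\lambda}$. On the ball $|\xi|^2\le2\nu P$, the density of $\mathcal N(0,\nu I)$ is at most $e^{CP}$ times the standard one. For $\lambda_0$ small, Markov's inequality then gives
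$$\mathbb E[\mathcal L;\mathcal A^c]\le e^{-2P} \tag{15}$$
outside a further set of labels of probability $e^{-P}$. Inequalities (13)–(15) prove the bound on $|\Gamma|$.

The posterior has density $e^{-\Gamma}\mathcal L$ with respect to the prior. By (14) and (15), it gives mass at most $Ce^{-P}$ to $\mathcal A^c$. By Proposition 1(2), the event $\|\Delta\|>C\sqrt\lambda$ has prior probability at most $e^{-4P}$. By Cauchy–Schwarz, (13) and (14), its intersection with $\mathcal A$ has posterior mass at most $Ce^{-P}$. ∎

### B.2 Changing the smoothness of the prior

From now on $\beta=\infty$. In this subsection and the next, the inputs are regular. In case (R3), we fix inputs in the event of Lemma 1(2).

The kernel $F_t[\Phi_0]$ is $K$ with $a$ replaced by $ta$. We may therefore fix $C_1$ such that $n=C_1P^{1/d}$ satisfies (4) for all the kernels $F_t[\Phi_0]$ with $t\in[\frac14,1]$. As before, $\lambda=\varepsilon^2n^2P$.

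**Proposition 2.** *There are $\eta,\lambda_0,h_0>0$ such that the following holds for large $P$. If $\lambda\le\lambda_0$ and $0<|h|n\le h_0$, then there is a probability measure $\mathbb Q_h$ supported on $\mathcal A$ with*
$$\mathrm{KL}(\mathbb Q_h\|\mathbb P)\le C(1+h^2/\varepsilon^2),\qquad \operatorname{sgn}(h)\,\mathbb E_{\mathbb Q_h}\operatorname{Tr}\Delta\ge c|h|nP-C\varepsilon nP,$$
$$\mathbb E_{\mathbb Q_h}(\operatorname{Tr}\Delta)^2\le C(\varepsilon^2+h^2)n^2P^2,\qquad \mathbb E_{\mathbb Q_h}\|\Delta\|_F^2\le C(\varepsilon^2nP^2+h^2n^2P).$$

*Proof.* **Response to the drift.** Let $t\le\min\{\frac12,\zeta\}$, so that $\rho\ge c$. By (5), $V$ equals $(\rho/p)K_t$ plus a bounded multiple of $J$. Since $(1-\eta)K\preceq K_t\preceq(1+\eta)K$,
$$G_t=\frac{\rho^2}p\,K\circ K+O(\eta\,K\circ K+K).$$
Entrywise multiplication by $\Phi_0-J$ preserves the form of this error, because $\Phi_0\circ K\preceq CK$. Moreover, (2) gives $K\circ(J-r\Phi_0)=\frac r2J+(p_1-\frac{r^2}2)\Phi_0$, so
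$$K\circ(\Phi_0-J)=(r^{-1}-1)K+O(J+\Phi_0).$$
Combining these identities,
$$G_t\circ(\Phi_0-J)=\frac{\rho^2}p\,(r^{-1}-1)\,K\circ K+O(\eta\,K\circ K+K).$$
Fix $\eta$ small enough that the first term is at least twice the $\eta$-dependent part of the error. Taking the trace against $K^{-1}$ and using Lemma 1(3), we get for large $P$
$$\operatorname{Tr}S_t\ge cP^{1+1/d}-CP\ge c'nP. \tag{16}$$

**Cost of the drift.** Let $\mathcal B_t=\{\Phi_t\succeq\frac12F_t[\Phi_0]\}$, and define
$$h_t=h\,\mathbf 1_{[1/4,1/2]}(t)\,\mathbf 1_{\mathcal B_t},\qquad U_t=\frac{h_t}\varepsilon\,\Phi_t^{-1/2}(\Phi_0-J)\Phi_t^{-1/2},$$
with $U_t=0$ when $h_t=0$. When $h_t\neq0$, the matrix $\Phi_t$ is invertible and $\pm(\Phi_0-J)\preceq\Phi_0+J\preceq C\Phi_t$. Since $U_t$ has rank at most $d+2$, we have $\|U_t\|_F\le C|h|/\varepsilon$.

Girsanov's theorem gives a measure $\mathbb Q$ under which $\widetilde B$ has drift $U_t/\sqrt2$, with $\mathrm{KL}(\mathbb Q\|\mathbb P)\le Ch^2/\varepsilon^2$. Under $\mathbb Q$, equation (1) has exactly the extra drift $h_t(\Phi_0-J)$.

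For $\lambda_0$ and $h_0$ small, Proposition 1(2) gives $\mathbb Q(\mathcal A)\ge1-e^{-P}$. For fixed $t\in[\frac14,\frac12]$, the process $(\Phi_{ts})_{s\le1}$ solves the same equation with parameters $(ta,ta',\sqrt t\,\varepsilon)$ and drift coefficient at most $|h|$. By our choice of $n$, Proposition 1(2) applies to it as well, and gives $\mathbb Q(\mathcal B_t)\ge1-e^{-P}$.

**Conditioning.** Put $\mathbb Q_h=\mathbb Q(\cdot\mid\mathcal A)$. Since $x\log x\ge-1/e$,
$$\mathrm{KL}(\mathbb Q_h\|\mathbb P)\le\frac{\mathrm{KL}(\mathbb Q\|\mathbb P)+1/e}{\mathbb Q(\mathcal A)}-\log\mathbb Q(\mathcal A),$$
which is the entropy bound.

For large $P$, we have $\mathbb Q_h(\mathcal B_t)\ge\frac12$ for every $t\in[\frac14,\frac12]$. Hence $\mathbb E_{\mathbb Q_h}\int|h_t|\,dt\ge|h|/8$. Write $\Delta=\Delta_1^0+\int h_tS_t\,dt$. Proposition 1 gives
$$\mathbb E_{\mathbb Q_h}(\operatorname{Tr}\Delta_1^0)^2\le C\varepsilon^2n^2P^2,\qquad \mathbb E_{\mathbb Q_h}\|\Delta_1^0\|_F^2\le C\varepsilon^2nP^2,$$
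where we used $n\le C_1P$. Together with (16) and $\|S_t\|\le Cn$, these yield the other three bounds. ∎

### B.3 The matching lower bound

**Theorem 2 (`Takeaway 2`).** *Let the inputs be regular in $S^d$, let $\beta=\infty$, and let $Y\sim\mathcal N(0,\nu K)$ with $\nu>0$ fixed and $\nu\neq1$. Put $\lambda_d=LP^{1+2/d}/N$. There are $\lambda_*,c,C>0$ such that, if $\lambda_d\le\lambda_*$ and $P\lambda_d\to\infty$, then with probability tending to one,*
$$c\,\lambda_d\le\frac{\Gamma(Y)}P\le C\,\lambda_d .$$

*Proof.* We have $\lambda=C_1^2\lambda_d$, so the upper bound follows from Theorem 1.

For the lower bound, take $h=\operatorname{sgn}(\nu-1)\,\theta\varepsilon^2nP$, where $\theta>0$ is a small constant. Then $|h|n=\theta\lambda\le h_0$, and $\mathbb Q_h$ does not depend on $Y$. Jensen's inequality gives $\Gamma\ge\mathbb E_{\mathbb Q_h}\log\mathcal L-\mathrm{KL}(\mathbb Q_h\|\mathbb P)$. By (12),
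$$\Gamma\ge\underline\Gamma(\xi):=\xi^\top A\xi-\tfrac12\mathbb E_{\mathbb Q_h}\operatorname{Tr}\Delta-\mathrm{KL}(\mathbb Q_h\|\mathbb P),\qquad A=\mathbb E_{\mathbb Q_h}\big[\tfrac12\Delta-\Delta^2\big].$$
Averaging over $\xi$ and applying Proposition 2,
$$\begin{aligned}\mathbb E_\xi\underline\Gamma&=\frac{\nu-1}2\,\mathbb E_{\mathbb Q_h}\operatorname{Tr}\Delta-\nu\,\mathbb E_{\mathbb Q_h}\|\Delta\|_F^2-\mathrm{KL}(\mathbb Q_h\|\mathbb P)\\&\ge(c\theta-C\theta^2)\lambda P-C\Big(1+\sqrt{\lambda P}+\frac{\lambda P}n\Big).\end{aligned}$$
Fix $\theta$ so that $c\theta-C\theta^2>0$. Since $n\to\infty$ and $\lambda P\to\infty$, the mean is eventually at least $c'\lambda P$. The variance is
$$2\nu^2\|A\|_F^2\le C\,\mathbb E_{\mathbb Q_h}\|\Delta\|_F^2\le C\lambda P .$$
Chebyshev's inequality completes the proof. ∎

## C Uniform convergence to the kernel limit

Let $d_{\rm TV}$ denote the total variation distance between the prior law of $f\in\mathbb R^P$ under (1) and $\mathcal N(0,K)$.

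**Theorem 3 (`Takeaway 3`).**

1. *For all $N_0$ and all sets of $P$ distinct normalized inputs, $d_{\rm TV}\le C\sqrt{LP^3/N}$.*
2. *If $L/N\to0$ and $\liminf LP^3/N>0$, then $\liminf d_{\rm TV}>0$ for every sequence of sets of $P$ distinct points on a great circle.*

*Proof.* **Part 1.** Take $n=CP$ and $\eta=(1-r)/2$. We may assume that $\lambda=\varepsilon^2n^2P$ is small, since otherwise the bound is trivial. On $\mathcal A$,
$$\mathrm{KL}\big(\mathcal N(0,\Phi_1)\,\|\,\mathcal N(0,K)\big)=\tfrac12\big(\operatorname{Tr}\Delta-\log\det(I+\Delta)\big)\le\tfrac12\|\Delta\|_F^2 .$$
Pinsker's inequality, convexity and Proposition 1 give
$$d_{\rm TV}\le\mathbb P(\mathcal A^c)+\tfrac12\mathbb E\|\Delta\|_F\le e^{-cP/\lambda}+C\varepsilon P^{3/2}\le C'\varepsilon P^{3/2}.$$

**Part 2.** Suppose that $d_{\rm TV}\to0$ along a subsequence. A principal submatrix of $\Phi$ is a weak solution of the same SDE in lower dimension, because its drift and covariations involve only its own entries. Discarding inputs cannot increase $d_{\rm TV}$.

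Since $\varepsilon\to0$, we may therefore discard inputs so that $P\to\infty$ and $\lambda=\varepsilon^2n^2P$ converges to a small positive limit. Here $n=C_1P$ and $\eta$ are as in Appendix B.2, case (R1). In particular, $\mathbb P(\mathcal A)\to1$.

On $\mathcal A$, we can realize $K^{-1/2}f=(I+\Delta)^{1/2}z$ with $z$ standard Gaussian and independent of $\Phi$. Put $Z=P^{-1/2}\operatorname{Tr}\Delta$. By Proposition 1(3),
$$\mathbb E(z^\top\Delta z-\operatorname{Tr}\Delta)^2=2\,\mathbb E\|\Delta\|_F^2=O(1).$$
Hence
$$\frac{f^\top K^{-1}f-P}{\sqrt P}=\frac{|z|^2-P}{\sqrt P}+Z+o_{\mathbb P}(1).$$
Because $d_{\rm TV}\to0$, the left side converges in law to $\mathcal N(0,2)$. So does the first term on the right, which is independent of $Z$. Comparing characteristic functions shows that $Z\to0$ in $\mathbb P$-probability.

Now apply Proposition 2 with $h=\theta\varepsilon$, where $\theta$ is a large constant. This is allowed because $hn=\theta\sqrt{\lambda/P}\to0$. The entropy $\mathrm{KL}(\mathbb Q_h\|\mathbb P)$ stays bounded, and every event $\mathcal F$ satisfies
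$$\mathbb Q_h(\mathcal F)\le\frac{\mathrm{KL}(\mathbb Q_h\|\mathbb P)+\log2}{\log(1/\mathbb P(\mathcal F))}.$$
Thus $Z\to0$ in $\mathbb Q_h$-probability as well. Since $\mathbb E_{\mathbb Q_h}Z^2\le C(1+\theta^2)\lambda$, it follows that $\mathbb E_{\mathbb Q_h}Z\to0$. But Proposition 2 gives $\mathbb E_{\mathbb Q_h}Z\ge(c\theta-C)\sqrt\lambda$, a contradiction for large $\theta$. ∎

## D Proof of the technical lemma

We prove Lemma 1. Put $K_*=\sum_{k\ge0}r^k\Phi_0^{\circ k}$. Then $cK_*\preceq K\preceq CK_*$, and
$$K_*\circ K_*=\sum_{k\ge0}(k+1)r^k\Phi_0^{\circ k}=\sum_{m\ge0}r^m\,\Phi_0^{\circ m}\circ K_*. \tag{17}$$

### Part 1

Since $\Sigma\circ\Sigma=K\circ K+(2\beta^{-1}+\beta^{-2})I\preceq K\circ K+3\Sigma$, it suffices to bound (17).

**The bound $CP$.** For a finite tuple of matrices $T=(T_l)$, put $[T]=\|\sum_lT_lT_l^\top\|^{1/2}$. This is a norm. It is submultiplicative for the product $TT'=(T_lT'_{l'})_{l,l'}$.

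Write $K_*=RR^\top$ with $R$ lower triangular, and set
$$T_l=\sqrt r\,R^{-1}\operatorname{diag}\big((u_i)_l\big)_{i\le P}\,R,\qquad l\le N_0 .$$
Then $[T^m]^2=\|R^{-1}(r^m\Phi_0^{\circ m}\circ K_*)R^{-\top}\|$. Since $r\Phi_0\circ K_*=K_*-J$, we have $[T]\le1$.

Each $T_l$ is lower triangular. The tuple of diagonal parts has norm $\sqrt r$, so the tuple of strictly triangular parts has norm at most $2$. A product containing $P$ strictly triangular factors vanishes. With $z=(1-\sqrt r)/4$, expanding $T^m$ gives
$$[T^m]\le\sum_{k<P}\binom mk2^kr^{(m-k)/2}\le z^{-P}(\sqrt r+2z)^m=z^{-P}\Big(\frac{1+\sqrt r}2\Big)^m .$$
Combined with $[T^m]\le1$, this yields $\sum_m[T^m]^2\le CP$. By (17), $K_*\circ K_*\preceq CP\,K_*$.

**The logarithmic bound.** Split the first sum in (17) at $k=m$, and use $\Phi_0^{\circ k}\preceq PI$ in the tail. This gives $K_*\circ K_*\preceq mK_*+CPr^{m/2}I$. Now take $m=\lceil C\log(4P/\lambda_{\min}(\Sigma))\rceil$.

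**The conditioning bound.** For $k\ge1$, we have $\Phi_0^{\circ k}\preceq\|\Phi_0\|I\preceq\|\Phi_0\|\|\Phi_0^{-1}\|\Phi_0$. Insert this in (17) and use $J+\Phi_0\preceq CK$.

### Part 2

Case (R1) follows from the bound $CP$. In the other cases, the logarithmic bound reduces the claim to $\lambda_{\min}(K_*)\ge\exp(-CP^{1/d})$.

For a polynomial $q=\sum_Iq_Ix^I$ on $\mathbb R^{d+1}$, define the submultiplicative norm $\|q\|_r=\sum_I|q_I|r^{-|I|/2}$. Since $(\sum_iv_iu_i^I)^2\le v^\top\Phi_0^{\circ|I|}v$,
$$\Big|\sum_iv_iq(u_i)\Big|\le\|q\|_r\,(v^\top K_*v)^{1/2}.$$
Call $q$ a *Lagrange polynomial* for a point of a finite set if it equals one at that point and vanishes at the others. It is enough to find, for each input, a Lagrange polynomial of norm at most $\exp(CP^{1/d})$.

**Separated sets.** Let $X\subset S^d$ be $1/m$-separated, with $m\ge1$. For odd $k$, let $\mathrm{Ch}_k$ be the Chebyshev polynomial of degree $k$, and put
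$$w(t)=\frac{\mathrm{Ch}_k(t/2)}{\mathrm{Ch}_k'(0)\,t/2}.$$
This is an even polynomial with $w(0)=1$ and $|w(t)|\le2/(k|t|)$ on $[-2,2]$. For $u\in X$, the function $q_u(x)=w(|x-u|)^{d+1}$ is thus a polynomial in $x$, and $\|q_u\|_r\le e^{Ck}$.

At most $C2^{jd}$ points of $X$ lie within distance $2^{j+1}/m$ of $u$. Summing over dyadic shells,
$$\sum_{u'\in X\setminus\{u\}}|q_u(u')|\le C(m/k)^{d+1}\le\tfrac12$$
for a suitable odd $k\le Cm$. The matrix $(q_u(u'))_{u,u'}$ therefore has an inverse with absolute row sums at most $2$. Applying this inverse to $(q_u)_u$ gives Lagrange polynomials for $X$ of norm at most $e^{Cm}$. This settles (R2).

**Random sets.** In case (R3), all pairwise distances exceed $P^{-3}$ with probability tending to one. We claim that, also with probability tending to one, the inputs split into $O(\log P)$ sets $X_l$, where $X_l$ is $1/m_l$-separated, $m_l\ge1$, and $\sum_lm_l\le CP^{1/d}$.

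Assume the claim and fix an input $u$. For each $l$, at most one point $u'\in X_l$ is closer than $1/(2m_l)$ to $u$. Remove it if it exists, and add $u$. The resulting set is $1/(2m_l)$-separated, so $u$ has a Lagrange polynomial for it of norm at most $e^{Cm_l}$. If a point $u'\ne u$ was removed, multiply this polynomial by $|x-u'|^2/|u-u'|^2$, which has norm at most $CP^6$. The product over $l$ is a Lagrange polynomial for the full dataset. Its norm is at most $\exp(CP^{1/d}+C\log^2P)$, as required.

To prove the claim, we may replace the sample by a Poisson sample of mean size $2P$, which contains it with probability tending to one. Project the dyadic subcubes of the faces of $[-1,1]^{d+1}$ radially onto $S^d$. Each cell of level $j$ has $2^d$ children and probability at most $C2^{-jd}$. The cells of level $j$ can be colored with $C$ colors so that cells of the same color are $c2^{-j}$ apart.

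Choose $j_*$ with $2^{j_*d}\asymp P$. For $j=j_*,\dots,0$ in turn, remove $k$ of the remaining points from each cell of level $j$, or all of them if fewer remain. Here $k$ is a constant chosen below. The points removed at level $j$ form at most $Ck$ sets, each $c2^{-j}$-separated.

Let $y_j$ be the maximum, over cells of level $j$, of $\mathbb E2^{\,\omega}-1$, where $\omega$ counts the points left in the cell after step $j$. Disjoint cells are independent, and $2^{(m-k)_+}-1\le2^{m-k}$. Therefore
$$y_{j_*}\le2^{-k}e^C,\qquad y_{j-1}\le2^{-k}(1+y_j)^{2^d}.$$
For $k$ large, induction gives $y_j\le1$ at every level. The expected number of points left at the end is then bounded. With probability tending to one there are at most $\log P$ of them, and we make each a singleton with $m_l=1$. Since $\sum_{j\le j_*}2^j\le CP^{1/d}$, the claim follows.

### Part 3

Let $K_{<m}=\sum_{k<m}r^k\Phi_0^{\circ k}$. Its rank is at most the dimension of the space of polynomials of degree less than $m$ restricted to $S^d$, which is at most $Cm^d$. Since $0\preceq K_{<m}\preceq K_*$, we have $\operatorname{Tr}(K_*^{-1}K_{<m})\le Cm^d$.

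By (17), $K_*\circ K_*\succeq m(K_*-K_{<m})$. Hence
$$\operatorname{Tr}\big(K_*^{-1}(K_*\circ K_*)\big)\ge m\,(P-Cm^d).$$
Take $m=\lfloor(P/2C)^{1/d}\rfloor$ and use $cK_*\preceq K\preceq CK_*$. ∎
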